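\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}[theo]{Lemma}

\newcommand{\C}{{\mathcal C}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\qed}{\mbox{\rule{1.6mm}{4.3mm}}}

\begin{document}
\title{\bf Local limit theorems for the weights of binary linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two general results are proved about the weight distribution of long binary linear
$[n,k]$ codes. The first says when it is binomial, in the sense that the ratio of $A_w$ to
$2^{k-n}\binom nw$, averaged over a bounded number of consecutive weights, tends to $1$ in a
range of linear length around $n/2$. This holds for all cosets of a code if and only if the dual
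code corrects some positive fraction of random erasures. For self--dual codes, and for transitive
codes of rate bounded away from zero, the same condition is necessary and sufficient for the code
alone. For self--dual codes it gives an asymptotic formula for each $A_w$ in that range.
The second result assumes only that $k\geq\epsilon n$. The weights of every such long code
contain an arithmetic progression of linear length and bounded difference, and each of its terms is the
weight of at least $2^{k-\epsilon n}$ codewords. For self--dual codes the progression can be taken
to be all multiples of $4$ in a range of linear length around $n/2$.
\end{abstract}

\section{Background}

Let $\C$ be a binary linear $[n,k]$ code, or a coset of one, with weight distribution
$(A_0,A_1,\ldots,A_n)$, and put
\[ r_w=\frac{A_w}{2^{k-n}\binom nw}. \]
The denominator is what one expects of a random code. Roychowdhury and Vatan \cite{RV} start from
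the old question of which codes have $r_w$ close to $1$. Asymptotic formulas are classical for BCH codes of
small designed distance \cite{Si,KFL}, whose rate tends to $1$. For rates bounded away from $0$
and $1$, the general results that we know of are upper bounds. Thus
\begin{equation}
 r_w\leq 2^{o(n)}
\label{old1}
\end{equation}
holds in an interval of linear length around $n/2$ for codes of linear dual distance
\cite{KL1,ABL}, with a better interval for doubly--even self--dual codes \cite{KL2}.
Samorodnitsky \cite{Sa} derived such bounds from performance on the erasure channel, and in
\cite{SS} it is shown that (\ref{old1}) holds for every doubly transitive code of rate $R$ when
$|1-2w/n|\leq R^{2\ln2}$. For weakly self--dual codes, $\C\subseteq\C^\perp$, it is shown in
\cite{RV} that
\begin{equation}
 \sum_wA_wz^w\leq(1+z^2)^{n/2}\quad(0<z<1),\qquad
 A_w\leq2^{\frac12H_2(\frac wn)n}\quad(0<w<\tfrac n2).
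\label{old2}
\end{equation}
Bazzi \cite{Ba} gives two--sided estimates, but for a random coset.

Less is known about lower bounds for a single $A_w$. By Delsarte's bound \cite{De}, a code of rate
bounded away from zero has $\Omega(n)$ different weights, but the bound does not locate them.
Enomoto, Frankl, Ito and Nomura \cite{EFIN} proved that a linear code of length $4t$ and dimension
greater than $2t$ has a word of weight $2t$. This needs rate above $\frac12$, and so says nothing
about weakly self--dual codes.

In this paper {\it we characterize binomiality in a linear range}, and {\it we give lower bounds
for individual weights of arbitrary long linear codes of rate bounded away from zero}.
Call a sequence of codes, or of cosets, {\em binomial} if there are constants $c>0$ and $Q$ such that
\begin{equation}
 \frac1Q\,(r_w+r_{w+1}+\cdots+r_{w+Q-1})\longrightarrow1
 \qquad\mbox{uniformly for }\ |1-2w/n|\leq c.
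\label{binom}
\end{equation}
Doubly--even codes show that some averaging is needed. We prove that all cosets of $\C$ are
binomial, uniformly, if and only if $\C^\perp$ corrects a positive fraction of random erasures with probability
tending to $1$. For self--dual codes, and for transitive codes of rate bounded away from zero, this
is also equivalent to $\C$ itself being binomial (Theorem \ref{char}). More precisely, if
\begin{equation}
 \sum_{0\neq y\in\C^\perp}\zeta_0^{|y|}\longrightarrow0,
\label{hyp}
\end{equation}
where $|y|$ is the weight of $y$ and $0<\zeta_0<1$, then (\ref{binom}) holds for every $c<\zeta_0$.
For self--dual codes satisfying (\ref{hyp}) no averaging is needed. For even $w$ in the same range,
\begin{equation}
 A_w=2^{1-\frac n2}\binom nw\left(1+(-1)^{\frac w2}\Big(1-\frac{2w}n\Big)^{s_0}+o(1)\right),
\label{sd}
\end{equation}
where $s_0$ is the minimum weight of the shadow \cite{CS} (Theorem \ref{sdth}).

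Our second result needs no condition on the dual code. For every $\epsilon>0$ there is a $Q$ such
that, for every $[n,k]$ code with $k\geq\epsilon n$ and $n\geq Q^2$,
\begin{equation}
 A_w\geq2^{k-\epsilon n}
\label{low}
\end{equation}
for all multiples $w$ of $Q$ in some interval of length $n/Q$ (Theorem \ref{ap}). For all long
self--dual codes, (\ref{low}) holds for every multiple of $4$ with $|w-n/2|\leq c(\epsilon)n$
(Theorem \ref{apsd}). The constants in these two theorems are not explicit.

To compare with (\ref{old1}), note that (\ref{hyp}) holds for every sequence of codes of dual distance
at least $\delta n$, with any $\zeta_0<2^{-1/\delta}$. For self--dual codes, taking
$z^2=\delta/(1-\delta)$ in (\ref{old2}) improves this to any $\zeta_0<2^{-H_2(\delta)/(2\delta)}$.
In these ranges (\ref{binom}) and (\ref{sd}) replace an upper bound with a subexponential loss by an
asymptotic equality. The upper bounds (\ref{old1}) are known in wider ranges, however. The bound
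(\ref{low}) is a counterpart of (\ref{old2}): near the middle weight, the upper bound of
\cite{RV} is attained within a factor $2^{\epsilon n}$ by every long self--dual code, at every
multiple of $4$.

We use Weyl differencing in the form of Gowers norms \cite{Go}, and the analytic rank of Gowers and
Wolf \cite{GW}. Lemma \ref{fk} is a standard comparison inequality for random--cluster measures
\cite{Gr}. Lemma \ref{sprinkle} is close in spirit to the random restriction theorem of Bri\"et and
Castro--Silva \cite{BC}. The hulls of Section 4 come from the principal partition of a matroid.

\section{Independent sets and exponential sums}

We identify a word with its support, and write $W_{\mathcal D}(z)=\sum_{y\in\mathcal D}z^{|y|}$.
The distance from $t$ to the nearest integer is $\Vert t\Vert$. The letter $c$ denotes positive
constants that do not depend on the length.

For a set $T$ of coordinates, let $\rk T$ be the dimension of the restriction of $\C$ to $T$, and let
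$\nu(T)=|T|-\rk T$. Exactly $2^{\nu(T)}$ words of $\C^\perp$ lie inside $T$. The set $T$ is
{\em independent} if $\nu(T)=0$, that is, if $\C^\perp$ corrects erasures on $T$. The subcode that
vanishes on $T$ is $\C^T$.

For an integer $K$, we call $\C$ {\em $K$--sparse} if $|T|\leq K\rk T$ for all $T$. A self--dual code is
$2$--sparse, since the words inside $T$ form a weakly self--dual code of length $|T|$. A transitive
code of rate $R$ is $\lceil1/R\rceil$--sparse, since some translate of an information set meets $T$
in at least $R|T|$ points.

We use two kinds of random sets. First, $F\sim\zeta$ means that each coordinate lies in $F$
independently with probability $\zeta$. Thus
\begin{equation}
 W_{\C^\perp}(\zeta)=\E_{F\sim\zeta}\,2^{\nu(F)} .
\label{wf}
\end{equation}
Second, $T_j=h_1\cap\cdots\cap h_j$, where $h_1,\ldots,h_j$ are independent uniform codewords.
For every set $Y$ we have $\Pr(Y\subseteq T_j)\leq2^{-j\rk Y}$. If $I$ is independent, then
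$|T_j\cap I|$ is binomial with parameters $|I|$ and $2^{-j}$.

\begin{lm}
If $q\geq1$ and $q\zeta\leq1$, then
$\E_{F\sim\zeta}\,q^{\nu(F)}\leq1/\Pr_{F\sim q\zeta}(\nu(F)=0)$.
\label{fk}
\end{lm}

{\bf Proof.}
Reweight the law of $F\sim\zeta$ by $q^{\nu(F)}$. Adding a coordinate raises $\nu$ by $0$ or $1$.
So under the new law a coordinate lies in $F$ with probability at most $q\zeta$, whatever the other
coordinates do. Revealing the coordinates one at a time, we can couple $F$ inside a set
$F'\sim q\zeta$. Hence the new probability that $\nu(F)=0$ is at least $\Pr(\nu(F')=0)$. It is also
at most $1/\E_{F\sim\zeta}\,q^{\nu(F)}$. \qed

\medskip
Give the coordinates positive integer multiplicities $m_i$, all equal to $1$ unless we say otherwise.
Let $u$ be uniform on a coset of $\C$, and put
\[ S(u)=\sum_im_iu_i\in{\mathbb Z},\qquad\varphi(\theta)=\E\,e^{\ii\theta S(u)} . \]
Let $\Phi_j(h_1,\ldots,h_j)=\sum_im_ih_{1i}\cdots h_{ji}\bmod2$, a $j$--linear form on $\C$. The
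{\em bias} of a multilinear form $\Phi$ is $\E(-1)^\Phi$.

\begin{lm}
For every $j\geq1$ and every $\theta$,
\begin{equation}
 |\varphi(\theta)|^{2^j}\leq\E\min\Big\{1,\ 2^{\nu(T_j)}\prod_{i\in T_j}
   \cos\big(\tfrac\pi2\Vert2^jm_i\theta/\pi\Vert\big)\Big\}.
\label{weyl1}
\end{equation}
If $j\geq2$ and $\theta=2\pi b/2^j$ with $b$ odd, then for every word $y$,
\begin{equation}
 \big|\E\,e^{\ii\theta S(u)}(-1)^{y\cdot u}\big|^{2^j}\leq\bias(\Phi_j).
\label{weyl2}
\end{equation}
\label{weyl}
\end{lm}

{\bf Proof.}
Repeated use of the Cauchy--Schwarz inequality gives, for any function $f$ on the coset,
\begin{equation}
 |\E f(u)|^{2^j}\leq\E\prod_{\omega\in\{0,1\}^j}f^{(\omega)}(u+\omega_1h_1+\cdots+\omega_jh_j),
\label{gowers}
\end{equation}
where $f^{(\omega)}$ is $f$ or its conjugate according as $|\omega|$ is even or odd. By induction on $j$,
\begin{equation}
 \sum_\omega(-1)^{|\omega|}S(u+\omega_1h_1+\cdots+\omega_jh_j)
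   =-2^{j-1}\sum_{i\in T_j}m_i(-1)^{u_i}.
\label{diff}
\end{equation}
Take $f=e^{\ii\theta S}$ and put $\phi_i=2^{j-1}m_i\theta$. The product in (\ref{gowers}) becomes
$\prod_{i\in T_j}(\cos\phi_i-\ii(-1)^{u_i}\sin\phi_i)$. Expand it and average over $u$. Only the
$2^{\nu(T_j)}$ terms indexed by dual words survive, and each has modulus at most
$\prod\max(|\cos\phi_i|,|\sin\phi_i|)$. This proves (\ref{weyl1}). In the second case the character
$(-1)^{y\cdot u}$ cancels from the product, which equals $(-1)^{\Phi_j}$. \qed

\medskip
Let $\rho(T)$ be the rank on $\C$ of the bilinear form $\sum_{i\in T}x_ix_i'$. Restricting a bilinear
form to a subspace of codimension $t$ lowers its rank by at most $2t$. In particular,
$\rho(T)\geq|T|-2\nu(T)$.

\begin{lm}
Let $\C$ be self--dual, let $\C'$ be a subcode of codimension $t$, and form the sets $T_j$ from
words of $\C'$. For $j\geq3$, $s\geq1$ and $r\geq0$,
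\[ \bias(\Phi_j|_{\C'})\leq2^{2t-r}+\Pr\big(\rho(T_{s(j-2)})\leq sr\big)^{1/s}. \]
\label{cut}
\end{lm}

{\bf Proof.}
A bilinear form of rank $r$ has bias $2^{-r}$. So the left side is at most
$2^{2t-r}+\Pr(\rho(T_{j-2})\leq r)$. Since $\C$ is self--dual, $\rho(T)$ is the codimension in $\C$ of
$\{x\in\C:x\cap T\in\C\}$. Imposing this condition first on $x$ and then, with $T'$, on $x\cap T$ gives
$\rho(T\cap T')\leq\rho(T)+\rho(T')$. Now intersect $s$ independent copies of $T_{j-2}$. \qed

\section{Codes with binomial weights}

\begin{lm}
Let $0<\epsilon<1$, and fix $j$ with $(1+\epsilon)^{-j}\leq\epsilon$. There is a $c>0$ such that, for
every code $\C$ of length $n$ and every coset of it,
\[ \E\,2^{\nu(T_j)}\leq W^{j+1},\qquad|\varphi(\theta)|\leq We^{-cn\Vert2^j\theta/\pi\Vert^2}, \]
where $W=W_{\C^\perp}(\epsilon)$.
\label{minor}
\end{lm}

{\bf Proof.}
Apply the MacWilliams identity \cite{MS} to the restriction of $\C$ to a set $Y$, and keep only the term of the
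zero word. This gives
\begin{equation}
 2^{-\rk Y}\leq W(1+\epsilon)^{-|Y|}.
\label{rank}
\end{equation}
Hence
\[ \E\,2^{\nu(T_j)}\leq\sum_{y\in\C^\perp}2^{-j\rk y}
   \leq W^j\sum_{y\in\C^\perp}(1+\epsilon)^{-j|y|}\leq W^{j+1}. \]
Put $\gamma=\cos(\frac\pi2\Vert2^j\theta/\pi\Vert)$ and $\tau=2^{-j}(1-\gamma)$. Counting only the points of $T_j$ in an
information set, and using (\ref{rank}) again,
\[ \E\,\gamma^{|T_j|}\leq(1-\tau)^k\leq2^{-\tau k}\leq W(1+\epsilon)^{-\tau n}. \]
Since $\min\{1,x\}\leq\sqrt x$, inequality (\ref{weyl1}) and Cauchy--Schwarz give
$|\varphi(\theta)|^{2^{j+1}}\leq W^{j+2}(1+\epsilon)^{-\tau n}$. Finally, $j+2\leq2^{j+1}$ and
$1-\gamma\geq\Vert2^j\theta/\pi\Vert^2$. \qed

\begin{theo}
Let $0<\zeta_1<\zeta_0<1$. There is a power of two $Q$, depending only on $\zeta_0$ and $\zeta_1$,
with the following property. If $W_{\C^\perp}(\zeta_0)=1+\eta\leq2$, then for every coset of $\C$,
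\[ \frac1Q\sum_{s=0}^{Q-1}r_{w+s}=1+O\big(\eta+n^{-1/2}\big)
   \qquad\mbox{for }\ |1-2w/n|\leq\zeta_1 . \]
The implied constant depends only on $\zeta_0$ and $\zeta_1$.
\label{quant}
\end{theo}

{\bf Proof.}
Put $\zeta_2=(\zeta_0+\zeta_1)/2$ and $\epsilon=\zeta_0-\zeta_2$. Take $j$ as in Lemma \ref{minor}, and let
$Q=2^{j+1}$. Put $p=w/n$ and $\zeta=1-2p$. Let $x$ have independent bits with mean $p$, and let
$b_v=\Pr(|x|=v)$. For the coset $x_0+\C$ define
\[ \Psi(\theta)=2^{n-k}\,\E\big[1_{x_0+\C}(x)\,e^{\ii\theta|x|}\big]=\sum_vr_vb_ve^{\ii v\theta}. \]
Expanding the indicator in characters gives
\begin{equation}
 \Psi(\theta)=\sum_{y\in\C^\perp}(-1)^{y\cdot x_0}\alpha^{n-|y|}\beta^{|y|},\qquad
 \alpha=1-p+pe^{\ii\theta},\quad\beta=1-p-pe^{\ii\theta}.
\label{poisson}
\end{equation}
There is a constant $\theta_1>0$ such that $|\beta/\alpha|\leq\zeta_2$ for $|\theta|\leq\theta_1$. In
that range $|\Psi-\alpha^n|\leq\eta|\alpha|^n$. Also $|\alpha|\leq e^{-c\theta^2}$ on $[-\pi,\pi]$.

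For the other $\theta$, generate $x$ as follows. Choose $F\sim|\zeta|$, set $x=0$ on $F$ if $\zeta\geq0$ and
$x=1$ on $F$ otherwise, and choose the remaining bits uniformly. Given $F$, the event $x\in x_0+\C$
either is empty, or has probability $2^{k-n+\nu(F)}$ and makes $x$ uniform on a coset of $\C^F$.
Let $\varphi_F$ be the function $\varphi$ of that coset, and let $\varphi_F=0$ in the empty case. Then
\begin{equation}
 |\Psi(\theta)|\leq\E\,2^{\nu(F)}|\varphi_F(\theta)| .
\label{mix}
\end{equation}
As a code of length $n-|F|$, the code $\C^F$ has a dual whose enumerator at $\epsilon$ is
$2^{-\nu(F)}\sum_{y\in\C^\perp}\epsilon^{|y\setminus F|}$. Apply Lemma \ref{minor}, and write
$\tau=e^{-c\Vert Q\theta/2\pi\Vert^2}$, with $c$ so small that $\tau\geq\zeta_1/\zeta_2$. With
$R=|\zeta|+(1-|\zeta|)\tau\geq\tau$ we get
\[ |\Psi(\theta)|\leq\sum_{y\in\C^\perp}\E\,\epsilon^{|y\setminus F|}\tau^{n-|F|}
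   \leq R^n\sum_{y\in\C^\perp}\big(|\zeta|/\tau+\epsilon\big)^{|y|}\leq R^nW_{\C^\perp}(\zeta_0). \]
Therefore
\begin{equation}
 |\Psi(\theta)|\leq2e^{-cn\Vert Q\theta/2\pi\Vert^2}.
\label{decay}
\end{equation}

Let $\kappa(\theta)=Q^{-1}\sum_{s<Q}e^{-\ii s\theta}$. By Fourier inversion,
\[ \frac1Q\sum_{s<Q}(r_{w+s}-1)b_{w+s}
   =\frac1{2\pi}\int_{-\pi}^\pi(\Psi-\alpha^n)\,\kappa(\theta)e^{-\ii w\theta}\,d\theta . \]
The range $|\theta|\leq\theta_1$ contributes $O(\eta n^{-1/2})$. Elsewhere
$|\kappa(\theta)|=O(\Vert Q\theta/2\pi\Vert)$, so by (\ref{decay}) the rest contributes $O(1/n)$. The
theorem follows, since $b_w$ has order $n^{-1/2}$, $b_{w+s}=(1+O(1/n))b_w$, and $r_{w+s}\geq0$. \qed

\begin{theo}
For a sequence of binary linear codes $\C$ with $n\to\infty$, the following are equivalent.
\begin{itemize}
\item[(a)] For some $\lambda>0$, the code $\C^\perp$ corrects erasures on $F\sim\lambda$ with
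probability tending to $1$.
\item[(b)] For some $\zeta_0>0$, we have $W_{\C^\perp}(\zeta_0)\to1$.
\item[(c)] For some $c>0$ and $Q$, relation (\ref{binom}) holds uniformly over all cosets of $\C$.
\end{itemize}
If the codes are $K$--sparse for a fixed $K$, these are also equivalent to
\begin{itemize}
\item[(d)] For some $c>0$ and $Q$, relation (\ref{binom}) holds for $\C$.
\end{itemize}
\label{char}
\end{theo}

{\bf Proof.}
The equivalence of (a) and (b) follows from (\ref{wf}) and Lemma \ref{fk}. Theorem \ref{quant} shows
that (b) implies (c), and clearly (c) implies (d).

For the converses, let $J$ be the set of weights $v$ with $|1-2v/n|\leq c$. Fix $0<\zeta<c$, and
define $x$ and $b_v$ as above with $p=(1-\zeta)/2$. Relation (\ref{binom}) implies
\begin{equation}
 \sum_{v\in J}r_vb_v\longrightarrow1 .
\label{avg}
\end{equation}
Indeed, $r_v\leq2Q$ on $J$ for large $n$. The weights within $n^{2/3}$ of $pn$ carry probability $1-o(1)$, and
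there $b_{v+1}/b_v\to1$.

Assume (c), and put $f(y)=\E[(-1)^{y\cdot x}1_{|x|\in J}]$. By Parseval's identity,
$\sum_{y\in\C^\perp}f(y)^2$ is the mean square of the sum in (\ref{avg}) over all cosets, so it tends
to $1$. Also $|f(y)-\zeta^{|y|}|\leq\Pr(|x|\notin J)$, which is exponentially small. Hence $f(0)\to1$, and there
is a $\delta>0$ with $f(y)\geq\zeta^{|y|}/2$ for $|y|\leq\delta n$ and large $n$. It follows that the sum of $\zeta^{2|y|}$
over the dual words with $0<|y|\leq\delta n$ tends to $0$. So (b) holds for any
$\zeta_0\leq\zeta^2$ with $2\zeta_0^\delta<1$.

Assume (d) and $K$--sparseness. By Edmonds' theorem \cite{Ed}, the condition $|T|\leq K\rk T$ for all $T$
lets us split the coordinates into $K$ independent sets. Hoeffding's inequality on each of them gives
$2^{-k}\sum_{v\notin J}A_v\leq2Ke^{-c^2n/2K^2}$. By the MacWilliams identity,
\[ W_{\C^\perp}(\zeta)=\sum_vr_vb_v\leq\sum_{v\in J}r_vb_v+2K(1+\zeta)^ne^{-c^2n/2K^2}. \]
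For small $\zeta$ the right side tends to $1$. \qed

\medskip
To remove the averaging for self--dual codes we must exclude hidden divisibility by $8$. The
{\em analytic rank} of a $j$--linear form, $j\geq2$, is $-\log_2$ of its bias. Lovett \cite{Lo} proved
that the analytic rank of a sum of forms is at most the sum of their analytic ranks. The bias is the probability that the linear form in any one argument
vanishes. It is also an average, over any one argument, of nonnegative numbers. So restricting one argument to a
hyperplane lowers the analytic rank by an amount between $0$ and $1$, and on a code of length $n$ the
analytic rank is at most $n$.

\begin{lm}
Let $\C$ run through self--dual codes with $W_\C(\zeta_0)\to1$. Fix $j\geq3$ and $\zeta_1<\zeta_0$. There is a
$c>0$ such that, for $F\sim\zeta$ with $\zeta\leq\zeta_1$, the bias of $\Phi_j$ on $\C^F$ is at most
$2^{-cn}$ with probability tending to $1$.
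\label{sprinkle}
\end{lm}

{\bf Proof.}
Let $\Lambda(F)$ be the analytic rank of $\Phi_j$ on $\C^F$, and let $f(\zeta)=\E_{F\sim\zeta}\Lambda(F)$. Both
are nonincreasing. Choose $s$ so large that Lemma \ref{minor} applies with $\epsilon=\zeta_0$ and
$j'=s(j-2)$. Then $\E\,2^{\nu(T_{j'})}=O(1)$, while $|T_{j'}|$ dominates a binomial variable with
parameters $n/2$ and $2^{-j'}$. So $\rho(T_{j'})>2^{-j'}n/8$ except with exponentially small
probability. Lemma \ref{cut} gives $f(0)\geq cn$.

Let $\delta=(\zeta_0-\zeta_1)/(j+1)$ and $\zeta\leq\zeta_1$. Put each coordinate independently in at
most one of the sets $F,E_0,\ldots,E_j$, with probabilities $\zeta,\delta,\ldots,\delta$. The union of these sets is
independent with probability $1-o(1)$, by (\ref{wf}). In that case $\C^F$ maps onto the space of words on
$E_0\cup\cdots\cup E_j$. Hence
\[ \C^F=V_*\oplus V_0\oplus\cdots\oplus V_j, \]
where every summand other than $V_l$ vanishes on $E_l$. This splits $\Phi_j$ into $(j+2)^j$ blocks.
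A block involves at most $j$ summands, so it is a restriction of $\Phi_j$ on some $\C^{F\cup E_l}$. By
subadditivity,
\[ f(\zeta)\leq(j+1)(j+2)^jf(\zeta+\delta)+o(n). \]
After boundedly many steps we get $f(\zeta_1)\geq cn$. Changing one coordinate of $F$ changes $\Lambda(F)$ by at
most $j$. So $\Lambda(F)$ has variance $O(n)$, and the lemma follows. \qed

\medskip
The {\em shadow} of a self--dual code $\C$ is the set of $y$ with $y\cdot x\equiv|x|/2\pmod2$ for all
$x\in\C$. It is a coset of $\C$. Its minimum weight $s_0$ is $0$ exactly when $\C$ is doubly--even. We take $0^0=1$.

\begin{theo}
Let $\C$ run through self--dual codes with $n\to\infty$ and $W_\C(\zeta_0)\to1$, and let
$0<\zeta_1<\zeta_0<1$. Then (\ref{sd}) holds uniformly for even $w$ with $|1-2w/n|\leq\zeta_1$.
\label{sdth}
\end{theo}

{\bf Proof.}
Take any such sequence of weights $w$, and use the notation of the proof of Theorem \ref{quant} with $x_0=0$. Then
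\[ r_wb_w=\frac1{2\pi}\int_{-\pi}^\pi\Psi(\theta)e^{-\ii w\theta}\,d\theta . \]
By (\ref{decay}) and dominated convergence, it is enough to evaluate $\Psi(\theta_0+t/\sqrt n)$ for
fixed $t$ and each multiple $\theta_0$ of $2\pi/Q$. Below, $\alpha$ and $\beta$ are taken at $t/\sqrt n$.

All weights are even. So at $\theta_0=0$ and $\theta_0=\pi$ the value is $(1+o(1))\alpha^n$, and each of these
points contributes $(1+o(1))b_w$.

On $\C$ we have $(\pm\ii)^{|x|}=(-1)^{y\cdot x}$ for any $y$ in the shadow. So at $\theta_0=\pm\pi/2$ the
value is $\alpha^n\sum_y(\beta/\alpha)^{|y|}$, summed over the shadow. By the MacWilliams identity for
cosets, $\sum_y\zeta_0^{|y|}\leq W_\C(\zeta_0)$. At most one $y$ has weight below $d/2$, where $d$ is the minimum
distance of $\C$, and $d\to\infty$ because $W_\C(\zeta_0)\to1$. As $|\beta/\alpha|\leq\zeta_2$ and $\beta/\alpha-\zeta\to0$, the sum is
$\zeta^{s_0}+o(1)$. So each of these two points contributes $((-1)^{w/2}\zeta^{s_0}+o(1))b_w$.

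Every other $\theta_0$ is $2\pi b/2^j$ with $b$ odd and $j\geq3$. The function $e^{\ii t|x|/\sqrt n}$ is a
combination of characters whose coefficients have total modulus at most $e^{|t|\sqrt n}$. So
(\ref{weyl2}) and Lemma \ref{sprinkle} give $\E|\varphi_F|\to0$. Since $\E\,2^{\nu(F)}\to1$, inequality
(\ref{mix}) shows that these points contribute $o(b_w)$. \qed

\section{Lower bounds for weights}

We now drop all assumptions on the dual code. A local limit theorem can then fail badly. For example, for $4\mid n$ let
$\C$ be generated by the word $0101\cdots01$ and by the even--weight words of length $n/2$ with every
bit doubled. This code is self--dual, and at least half of its words have weight $n/2$. We show that passing to a
large subcode removes all such behavior.

View the coordinates as linear forms $\ell_i$ on $\C$. For a space $U$ of linear forms, let $a(U)$ be
the number of $i$ with $\ell_i\in U$, and let $\C^U$ be the subcode on which $U$ vanishes. So $\C$ is
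$K$--sparse exactly when $a(U)\leq K\dim U$ for all $U$. Coordinate $i$ is {\em isolated} modulo $U$ if
$\ell_i\notin U$ and $\ell_i+\ell_{i'}\notin U$ for all $i'\neq i$.

An {\em $L$--hull} of $U$ is a space $H\supseteq U$ that maximizes $a(H)-L\dim H$. It satisfies
\begin{equation}
 a(V)-a(H)\leq L\dim(V/H)\quad\mbox{for }V\supseteq H,\qquad L\dim(H/U)\leq a(H).
\label{hull}
\end{equation}
So $\C^H$, with its zero coordinates deleted, is $L$--sparse. If $\C$ is $K$--sparse and $L=2K$, then
$\dim H\leq2\dim U$.

A sequence of codes $\B$ of length $N\to\infty$ is {\em regular} if it is $K$--sparse for a fixed $K$
and the following holds. For every $\eta>0$ there is a $\delta>0$ such that, for large $N$, all but $\eta N$
coordinates are isolated modulo any space of dimension at most $\delta N$. This last property survives
passing to a subcode of codimension $o(N)$ and deleting $o(N)$ coordinates. Multiplicities $m_i$ are
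{\em admissible} if they take their values in a fixed finite set with greatest common divisor $1$, and
take each value in that set $\Omega(N)$ times.

\begin{lm}
Let $\C$ run through $K$--sparse codes with $n\to\infty$, and let $\C_0\subseteq\C$ have codimension
$o(n)$. Along a subsequence there are a fixed integer $g$, a regular sequence $\B$ of length $N=\Omega(n)$, and
admissible $m_i$, with the following property. Repeating the $i$th coordinate of $\B$ exactly $gm_i$ times,
and inserting $o(n)$ zero coordinates, gives a subcode of $\C_0$ of codimension $o(n)$.
\label{reg}
\end{lm}

{\bf Proof.}
Let $D(U)$ be the number of distinct nonzero residues of the $\ell_i$ modulo $U$. It is
nonincreasing in $U$. Put
\[ \gamma(\delta)=\liminf_{n\to\infty}\frac1n\min_{\dim U\leq\delta n}D(U),\qquad
   \gamma=\lim_{\delta\to0}\gamma(\delta). \]
Along a subsequence there are spaces $U$ of dimension $o(n)$ with $D(U)\leq(\gamma+o(1))n$. Enlarge $U$
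by the forms that vanish on $\C_0$, and let $H$ be a $2K$--hull of the result. Then $\dim H=o(n)$, and so $a(H)=o(n)$. In
$\C^H$ delete the zero coordinates and merge equal ones. This gives a $2K$--sparse code $\B_1$ of length
$D(H)\geq\dim\C^H=\Omega(n)$, with multiplicities at most $2K$.

Given $\eta$, choose $\delta$ with $\gamma(2\delta)>\gamma-\eta$. If $V\supseteq H$ and
$\dim(V/H)\leq\delta n$, then $D(H)-D(V)\leq2\eta n$ for large $n$. So at most $4\eta n$ coordinates of
$\B_1$ are not isolated modulo $V/H$, and $\B_1$ is regular.

Pass to a subsequence on which the proportion of each multiplicity converges. In $\B_1$ take the span of
the coordinates whose multiplicity has limiting proportion $0$, and then a $4K$--hull of this span. It has
dimension $o(n)$. Let $\B$ be the corresponding subcode, with its $o(n)$ zero coordinates deleted and no further
merging. Let $g$ be the greatest common divisor of the remaining multiplicities. \qed

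\begin{lm}
Let $\B$ be a regular sequence.
\begin{itemize}
\item[(a)] For every $\lambda>0$ there is a $j_0$ such that, for large $N$ and all $p=2^{-j}$ with $j\geq j_0$,
we have $\E\,e^{\lambda\nu(T_j)}\leq2e^{2pN}$.
\item[(b)] If $\zeta=O(N^{-1/2})$, then $F\sim\zeta$ is independent with probability tending to $1$.
\item[(c)] If $t=o(N)$, there is an ordered independent set of $t$ coordinates such that shortening
$\B$ on any initial segment of it gives a regular sequence.
\end{itemize}
\label{pot}
\end{lm}

{\bf Proof.}
Define
\[ P(U)=\max_{V\supseteq U}\big(a(V)-4K\dim(V/U)\big)-\dim U . \]
Then $P(0)=0$ and $a(U)-\dim U\leq P(U)$. For $\ell_i\notin U$ put $U'=U+\langle\ell_i\rangle$. Clearly
$P(U')\leq P(U)+4K$. Let $H$ be a $2K$--hull of $U$, so that $\dim H\leq2\dim U$. We claim that
\begin{equation}
 P(U')\leq P(U)\qquad\mbox{if $i$ is isolated modulo $H$.}
\label{good}
\end{equation}
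Let $V\supseteq U'$, $V'=V\cap H$ and $s=\dim(V/V')\geq1$. We have $a(V)-a(V')\leq a(V+H)-a(H)$. The right
side equals $1$ if $s=1$, because $i$ is isolated. By (\ref{hull}) it is at most $2Ks\leq4K(s-1)$ if $s\geq2$. In both
cases
\[ a(V)-4K\dim(V/U')-1\leq a(V')-4K\dim(V'/U), \]
which proves (\ref{good}).

(a) For an independent set $I$, let $P(I)$ be the value of $P$ on its span. If $I$ is a maximal independent subset of
$T_j$, then $\nu(T_j)\leq P(I)$. Hence
\[ \E\,e^{\lambda\nu(T_j)}\leq\sum_{I\ \rm independent}p^{|I|}e^{\lambda P(I)} . \]
Take $\eta=e^{-4K\lambda}$ and the corresponding $\delta$, and build $I$ one coordinate at a time. While
$|I|\leq\delta N/2$, (\ref{good}) shows that each step multiplies the sum of $e^{\lambda P}$ over ordered
tuples by at most $N+\eta Ne^{4K\lambda}=2N$. So these sets contribute at most
$\sum_r(2pN)^r/r!=e^{2pN}$. The sets of a given size $r>\delta N/2$ contribute at most
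\[ \binom Nrp^re^{4K\lambda r}\leq\big(2ep\,e^{4K\lambda}/\delta\big)^r\leq2^{-r} \]
if $p$ is small enough.

(b) It is enough to treat a uniform set of $t=O(\sqrt N)$ coordinates. Reveal them in random order, and stop at the
first dependence. By (\ref{good}), each step increases $P$ with probability $o(1)$, and then by at most $4K$. So
$\E P=o(\sqrt N)$ throughout. A step creates a dependence with probability at most $P/(N-t)$. The total
probability is $o(1)$.

(c) Choose the coordinates in turn, each isolated modulo a $2K$--hull of the span of the earlier ones. The span
$U$ of the first $s$ of them has $P(U)\leq0$. So $a(V)-s\leq4K\dim(V/U)$ for all $V\supseteq U$, which
says that the shortened code is $4K$--sparse. \qed

\begin{lm}
Let $\B$ be a regular sequence with admissible multiplicities, and let $u$ be uniform on a coset of
$\B$. Put $\mu=\frac12\sum m_i$ and $\sigma^2=\frac14\sum m_i^2$. There is a fixed $J\geq2$ such that, uniformly in
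$v$,
\[ \Pr(S=v)=\frac{2^J\Pr(S\equiv v\bmod2^J)}{\sigma\sqrt{2\pi}}\,e^{-(v-\mu)^2/2\sigma^2}
   +o\big(N^{-1/2}\big). \]
\label{llt}
\end{lm}

{\bf Proof.}
We first show that, for a suitable $J$,
\begin{equation}
 |\varphi(\theta)|\leq2e^{-cN\Vert2^J\theta/2\pi\Vert^2}.
\label{decay2}
\end{equation}
Suppose that $\Vert2^j\theta/\pi\Vert\geq\frac14$, and put $p=2^{-j}$. The values of the multiplicities have greatest common divisor $1$, so for
one of them, say $m$, the number $\Vert2^jm\theta/\pi\Vert$ is bounded below by a constant. By
sparseness, the coordinates of multiplicity $m$ contain an independent set $I$ of size $\Omega(N)$. In (\ref{weyl1}) keep
only the cosines belonging to $I$, and apply Cauchy--Schwarz. This gives
\[ |\varphi(\theta)|^{1/p}\leq\big(\E\,4^{\nu(T_j)}\big)^{1/2}e^{-c_1pN}, \]
where $c_1>0$ does not depend on $j$ or $\theta$. Take $\lambda=\max\{2,4/c_1\}$, and $j_0\geq1$ from
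Lemma \ref{pot}(a). For $j\geq j_0$ the first factor is at most
$(\E\,e^{\lambda\nu(T_j)})^{1/\lambda}\leq2e^{c_1pN/2}$. Hence $|\varphi(\theta)|\leq2e^{-c_1p^2N/2}$.

Now let $J=j_0+1$ and $\delta=\Vert2^{j_0}\theta/\pi\Vert>0$. The least $j\geq j_0$ with
$\Vert2^j\theta/\pi\Vert\geq\frac14$ satisfies $2^{j-j_0}\delta\leq\frac12$. So $p\geq2^{-j_0}\delta$, and (\ref{decay2})
follows.

Put $X=(S-\mu)/\sigma$. By Fourier inversion, (\ref{decay2}) and dominated convergence, it remains to show
that for a fixed real $t$ and a fixed integer $b$,
\begin{equation}
 \E\big[e^{2\pi\ii bS/2^J}G(X)\big]\longrightarrow0,\qquad G(x)=e^{\ii tx}-e^{-t^2/2}.
\label{indep}
\end{equation}
Apply (\ref{gowers}) with $j=J+1$. By (\ref{diff}), the factor $e^{2\pi\ii bS/2^J}$ cancels from the product.
The function $G$ is bounded and continuous, with mean zero under the standard normal law. So (\ref{indep}) follows if the $2^j$
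variables $X(u+\omega_1h_1+\cdots+\omega_jh_j)$ converge jointly to independent standard normal variables.

If $\B$ is replaced by the whole space, they do so by the central limit theorem, since in each coordinate
the $2^j$ bits are pairwise independent. For $\B$ itself, the joint characteristic function is
$\E\prod_i\psi_i(u_i,h_{1i},\ldots,h_{ji})$, where $|\psi_i|=1$ and $\psi_i=1+O(N^{-1/2})$. Expand each
$\psi_i$ in characters. Its constant coefficient has modulus at most $1$, and the others have modulus at most some $\zeta=O(N^{-1/2})$.
The surviving terms are indexed by tuples $(y_0,\ldots,y_j)$ of dual words. The zero tuple gives the value
for the whole space. The other terms have total modulus at most
\[ \sum_{(y_0,\ldots,y_j)\neq0}\zeta^{|y_0\cup\cdots\cup y_j|}=\E_{F\sim\zeta}\,2^{(j+1)\nu(F)}-1 . \]
This tends to $0$ by Lemma \ref{fk} and Lemma \ref{pot}(b). \qed

\begin{theo}
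For every $\epsilon>0$ there is an integer $Q$ with the following property. For every binary linear
$[n,k]$ code with $k\geq\epsilon n$ and $n\geq Q^2$ there is an interval of length $n/Q$ in which every
multiple $w$ of $Q$ satisfies $A_w\geq2^{k-\epsilon n}$.
\label{ap}
\end{theo}

{\bf Proof.}
Suppose not, and take a counterexample for each of $Q=1!,2!,3!,\ldots$. Let $K=\lceil2/\epsilon\rceil$. By
(\ref{hull}), a $K$--hull of the zero space gives a subcode of dimension at least $k-\epsilon n/2$ which is
$K$--sparse once its zero coordinates are deleted. Apply Lemma \ref{reg} to this subcode. We get $g$, $\B$ and
$m_i$, with $\dim\B\geq k-\epsilon n/2-o(n)$. A word $u$ of $\B$ gives a codeword of weight $gS(u)$.

Let $\mu=\frac12\sum m_i$. By assumption, the interval $[g\mu-n/Q,\,g\mu]$ contains a multiple $w$ of $Q$ with
$A_w<2^{k-\epsilon n}$. For large $Q$ the number $v=w/g$ is an integer, and $0\leq\mu-v=o(n)$. Shorten $\B$
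on the coordinates of Lemma \ref{pot}(c), one at a time. Each step lowers $\mu$ by at least $\frac12$ and at most a
constant. After $o(n)$ steps we reach a regular sequence with admissible multiplicities and $\mu=v+O(1)$.
Apply Lemma \ref{llt} to it, with the zero coset. For large $Q$ we have $2^J\mid v$.

By Lucas' theorem, the $l$th binary digit of $S(u)$ is a polynomial of degree at most $2^l$ in $u$ over GF(2).
So the indicator of $S\equiv0\bmod2^J$ is a polynomial of degree less than $2^J$ on the code. It is nonzero at
$u=0$. By the minimum distance of Reed--Muller codes \cite{MS}, $\Pr(S\equiv0\bmod2^J)\geq2^{-2^J}$. Hence
$\Pr(S=v)=\Omega(n^{-1/2})$, and $A_w\geq2^{k-\epsilon n/2-o(n)}$. This is a contradiction. \qed

\begin{theo}
For every $\epsilon>0$ there is a $c>0$ with the following property. If a weakly self--dual $[n,k]$ code
has $n\geq1/c$ and $k\geq(\frac12-c)n$, then
\[ A_w\geq2^{k-\epsilon n}\qquad\mbox{whenever }\ 4\mid w\ \mbox{ and }\ |w-n/2|\leq cn . \]
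\label{apsd}
\end{theo}

{\bf Proof.}
Suppose not. Then there are counterexamples with $n\to\infty$, $k=n/2-o(n)$ and $w=n/2+o(n)$. Add a zero
coordinate if $n$ is odd, and embed the code in a self--dual code $\C$. Let $\C_0$ consist of the words of the
original code whose weight is divisible by $4$. It has codimension $o(n)$ in $\C$. Apply Lemma \ref{reg} with $K=2$.
The mean weight of the resulting subcode is $n/2-o(n)$.

Fix the coordinates of Lemma \ref{pot}(c) one at a time, all to $0$ or all to $1$, according as $w$ lies below or above
the mean. After $o(n)$ steps we have a coset of a subcode $\C'\subseteq\C_0$ of codimension $o(n)$ whose mean weight is
$w+O(1)$. On this coset the weight is $w_0+gS(u)$, where $w_0$ is a constant multiple of $g$ and $u$ ranges over a coset of a
regular code, which we again call $\B$. All these weights are divisible by $4$.

We have $N\geq\dim\B=n/2-o(n)$ and $g\sum m_i\leq n$, so $g$ is $1$ or $2$. Put $v=(w-w_0)/g$. Then
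$S\equiv v\pmod{4/g}$ on the whole coset. We claim that $\varphi(\theta)\to0$ for each fixed dyadic multiple $\theta$
of $2\pi$ that is not a multiple of $g\pi/2$. Granting this, $2^J\Pr(S\equiv v\bmod2^J)\to4/g$. Lemma \ref{llt} then gives
$A_w\geq2^{n/2-o(n)}$, a contradiction.

If $g=2$, then all $m_i$ equal $1$ and $\B^\perp$ has dimension $o(N)$. Expanding in characters gives
\[ |\varphi(\theta)|\leq2^{o(N)}\max\big(|\cos\tfrac\theta2|,|\sin\tfrac\theta2|\big)^N, \]
which proves the claim.

If $g=1$, then $\theta=2\pi b/2^j$ with $b$ odd and $j\geq3$. By (\ref{weyl2}), it is enough to show that the
bias of $\Phi_j$ on $\C'$ tends to $0$. Some value of the multiplicities is odd, so $\B$ has an independent
set $I$ of at least $\xi N$ coordinates of odd multiplicity, for a constant $\xi>0$. Take $\lambda=12/\xi$, choose
$j'=s(j-2)$ large enough for Lemma \ref{pot}(a), and put $p=2^{-j'}$. Form $T=T_{j'}$ in $\B$. With probability tending to $1$,
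\[ |T\cap I|\geq\tfrac34\xi pN,\qquad\nu(T)\leq\tfrac14\xi pN . \]
The form $\sum_{i\in T}m_iu_iu_i'$ then has rank at least $|T\cap I|-2\nu(T)\geq\frac14\xi pN$ on $\B$.
It is the restriction to $\C'$ of the form that defines $\rho$ for the corresponding set of coordinates of $\C$. So that set has
$\rho\geq\frac14\xi pN$ with probability tending to $1$. Lemma \ref{cut}, with $t=o(n)$ and $r=\xi pN/(5s)$,
shows that the bias tends to $0$. \qed

\end{document}
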